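\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\VC}{\operatorname{VCdim}}

\title{A Note on Maximality Arguments for Classes of\\ Vapnik-Chervonenkis Dimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Vapnik-Chervonenkis dimension measures how freely a family of sets can label finitely many points. For dimension 1 there is a complete description, due to Ben-David \cite{BD}: after a relabeling, the sets are initial segments of a tree ordering of the domain.

In this note we give a simpler proof of that structure theorem, for arbitrary domains. The ordering is reachability in any maximal acyclic set of implications between points. Acyclicity makes it a partial order, and maximality makes each concept a chain. No points have to be identified and later separated again, and the tree property needs no lemma.

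We also treat Ben-David's second theorem, that under the continuum hypothesis empirical risk minimization (ERM) can fail completely in dimension 1. There the example is the known one, with a maximality argument in place of a well ordering. Finally, we use the structure theorem to determine exactly which set-theoretic assumption this failure requires.
\end{abstract}

\section{Preliminaries: Shattering and representations}

We work in ZFC. A \emph{concept class} over a set $\Xcal$ is a family $H\subseteq 2^{\Xcal}$. We do not distinguish between a set and its indicator function.

\begin{definition}[\cite{VC}]
The \emph{trace} of $h\in H$ on $A\subseteq\Xcal$ is $h\cap A$. The class $H$ \emph{shatters} $A$ if all subsets of $A$ occur as traces. The supremum of the sizes of the shattered sets is denoted by $\VC(H)$.
\end{definition}

\begin{definition}[\cite{BD}]
For $f,h\subseteq\Xcal$, let $h_f$ be the symmetric difference $h\triangle f$. The class $H_f=\{h_f:h\in H\}$ is the \emph{$f$-representation} of $H$.
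\end{definition}

Symmetric difference with $f\cap A$ permutes the subsets of $A$, so $H$ and $H_f$ shatter the same sets. If $f\in H$, then $\emptyset\in H_f$.

\section{A short proof of the structure theorem}

\begin{definition}
A partial order $\preceq$ on $\Xcal$ is a \emph{tree ordering} if each set $I_y=\{x:x\preceq y\}$ is a chain, that is, linearly ordered. An \emph{initial segment} is a downward closed chain.
\end{definition}

The requirement that an initial segment be a chain is implicit in \cite{BD}, where the proof uses it. It cannot be omitted, since equality is a tree ordering under which all sets are downward closed.

\begin{theorem}[{Ben-David \cite[Theorem 4]{BD}}]\label{thm:structure}
For any set $\Xcal$ and any $H\subseteq2^{\Xcal}$, these two conditions are equivalent:
\begin{enumerate}
\item $\VC(H)\le1$.
\item For some $f\subseteq\Xcal$ and some tree ordering of $\Xcal$, all members of $H_f$ are initial segments.
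\end{enumerate}
When they hold, $f$ may be taken to be any member of $H$.
\end{theorem}

\begin{proof}
The empty class satisfies both conditions, so let $H\ne\emptyset$.

\medskip\noindent\textbf{1 implies 2:}
Fix $f\in H$. Call an arrow $y\to x$ between distinct points of $\bigcup H_f$ \emph{valid} if every member of $H_f$ that contains $y$ also contains $x$. Let $E$ be a maximal set of valid arrows with no directed cycle. It exists by Zorn's lemma, because cycles are finite. For $x,y\in\Xcal$, write $x\preceq y$ if $x=y$ or $E$ contains a directed path from $y$ to $x$. This is a partial order, as $E$ is acyclic. Every $g\in H_f$ is downward closed, as no valid arrow leaves $g$.

Let $x,y$ be distinct points of some $g\in H_f$. The members $\emptyset$ and $g$ of $H_f$ give the empty and the full trace on $\{x,y\}$. This pair is not shattered, so a singleton trace is missing, say $\{y\}$. In other words, $y\to x$ is valid. By maximality, this arrow either lies in $E$ or closes a cycle with arrows of $E$. Hence $x\preceq y$ or $y\preceq x$, and $g$ is a chain.

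Each $I_y$ is now a chain as well: it is contained in any member of $H_f$ that contains $y$, and it equals $\{y\}$ if there is no such member.

\medskip\noindent\textbf{2 implies 1:}
Suppose that $H_f$ shatters a pair $\{x,y\}$. Some member contains both points, so they are comparable, say $x\preceq y$. Then no downward closed set has trace $\{y\}$ on the pair, a contradiction.
\end{proof}

On a finite domain, $E$ is found greedily: go through the valid arrows in any order, and keep each one that creates no cycle. On arbitrary domains, every proof must use some form of choice. Indeed, for $H=\{\emptyset,\Xcal\}$, condition 2 splits $\Xcal$ into two chains, and placing one after the other orders $\Xcal$ linearly. ZF alone, if consistent, does not prove that every set has a linear order \cite{Jech}.

\medskip\noindent\textbf{Earlier proofs.}
The choice of $f\in H$, the implication relation, the four-trace observation and the proof that 2 implies 1 all come from \cite{BD}. That proof, like Yan's account of it \cite{Yan}, takes the \emph{entire} implication relation as the ordering. In general this relation is neither antisymmetric nor tree-like. For $H=\{\{a\},\{b\}\}$ and $f=\{a\}$, each of $a,b$ lies below the other, even though $H$ separates them. For $H=\{\emptyset,\{a\},\{b\}\}$ over $\{a,b,c\}$ and $f=\emptyset$, the point $c$ lies above the incomparable points $a,b$.

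A complete proof along those lines therefore deletes the constant points and identifies the points that $H_f$ does not separate. It proves the order, tree and chain properties for the quotient. It then expands each equivalence class into a chain, restores the deleted points, and checks that the properties survive. These steps are elementary, and the only choice they need is a linear order on $\Xcal$. The simplification here is that a single maximal set $E$ replaces both the passage to the quotient and the return from it. The ordering is built on $\Xcal$ itself, and inseparable points are not a special case.

The idea of forcing comparability by maximality is borrowed from the usual proof of Szpilrajn's extension theorem \cite{Sz}; we have not seen it applied to Theorem \ref{thm:structure}. The link between dimension 1 and trees has several other forms. Dudley \cite{Dudley} studied tree-like inclusion orderings of the concepts themselves. The finite case is essentially the perfect phylogeny theorem, which Gusfield \cite{Gus} proves by sorting the columns of the incidence matrix and merging common prefixes of the rows. Dually, the four-trace observation says that the sets $\{g\in H_f:x\in g\}$ are pairwise nested or disjoint, and it is used in that form in \cite{Zhang,ZRL}.

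\subsection{Compression to a single point}

Sample compression goes back to Littlestone and Warmuth \cite{LW}. A \emph{sample} is a finite sequence $S=((x_1,y_1),\dots,(x_m,y_m))$ in $\Xcal\times\{0,1\}$ with $m\ge1$. It is \emph{labeled by} $h$ if $y_i=h(x_i)$ for all $i$.

\begin{definition}
An \emph{unlabeled compression scheme of size 1} for $H$ is a pair of maps $F,G$ with the following property. Whenever $S$ is labeled by a member of $H$, the set $F(S)$ consists of at most one of the points $x_i$, and $G(F(S))$ is a subset of $\Xcal$ that agrees with all labels of $S$.
\end{definition}

The scheme of \cite{BD} works with the ordering constructed above.
\begin{quote}
Let $D=\{x_i:y_i\ne f(x_i)\}$. If $D$ is empty, put $F(S)=\emptyset$, and otherwise put $F(S)=\{\max D\}$. Put $G(\emptyset)=f$ and $G(\{x\})=f\triangle I_x$.
\end{quote}
To check this, let $S$ be labeled by $h\in H$. If $D$ is empty, $f$ agrees with $S$. Otherwise $D$ is a nonempty finite subset of the chain $h_f$, so $x=\max D$ exists and $D\subseteq I_x\subseteq h_f$. The sample points in $I_x$ are thus exactly those in $D$, as required.

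\section{The failure of ERM in dimension 1}

\subsection{Further preliminaries}

Let $U$ be Lebesgue measure on $[0,1]$. Given a measurable target $t\subseteq[0,1]$, a random sample consists of independent $U$-distributed points labeled by $t$.

\begin{definition}
The \emph{error} of a measurable set $h$ is $U(h\triangle t)$. Its \emph{empirical error} $L_S(h)$ is the fraction of indices $i$ with $h(x_i)\ne y_i$. An \emph{ERM rule} for $H$ assigns to every sample $S$ a member $\Acal(S)$ of $H$ that minimizes $L_S$ over $H$.
\end{definition}

The minimum is attained for every nonempty $H$, since $L_S$ takes finitely many values.

\subsection{A chain on which ERM fails}

Under a measurability condition on the class, finite VC dimension guarantees that ERM learns \cite{VC,BEHW}. The second theorem of \cite{BD} shows that measurability of the individual concepts is not enough. Its example also appears in Blumer et al.\ \cite{BEHW}, who adapted one of Durst and Dudley \cite{DD}. These constructions start from a well ordering of the domain in which each point has countably many predecessors. We use instead an argument that Elkies \cite{Elkies} gave for null sets.

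\begin{theorem}[\cite{BEHW,BD}]\label{thm:erm}
Assume the continuum hypothesis. There are a class $H$ of Borel subsets of $[0,1]$ with $\VC(H)=1$, a target $t\in H$, and an ERM rule for $H$ whose output has error 1 on every sample.
\end{theorem}

\begin{proof}
No countable subset of $[0,1]$ is maximal under inclusion. By Zorn's lemma, some chain of such subsets therefore has an uncountable union. The continuum hypothesis gives a bijection from this union onto $[0,1]$. Taking images, we get a chain $\Ccal$ of countable sets that covers $[0,1]$.

Put $t=[0,1]$ and $H=\Ccal\cup\{t\}$. This class has at least two members, so it shatters a point. It is a chain, so it cannot have both singleton traces on a pair. Thus $\VC(H)=1$.

The finitely many points of a sample $S$ lie in a single member of $\Ccal$, which has the same empirical error as $t$. So $L_S$ attains its minimum over $H$ at a member of $\Ccal$. Let $\Acal(S)$ be such a member. It is a null set, and hence $U(\Acal(S)\triangle t)=1$.
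\end{proof}

Can the continuum hypothesis be dropped? Pestov \cite{Pestov} observed that Martin's axiom suffices for an example with Lebesgue measurable concepts. Campos, Fernandes and Rodrigues \cite{CFR} gave a Borel example in ZFC in which, for a suitable distribution, the error is 1 with \emph{outer} probability 1. For failure with probability 1 under $U$, as in \cite{BD}, the structure theorem gives the exact condition.

\begin{claim}\label{claim:exact}
The following are equivalent:
\begin{enumerate}
\item Some chain of null sets covers $[0,1]$.
\item There are a class $H$ of Lebesgue measurable subsets of $[0,1]$ with $\VC(H)=1$, a target $t\in H$, and an ERM rule $\Acal$ for $H$ that, at every sample size, has error 1 with probability 1.
\end{enumerate}
\end{claim}

\begin{proof}
\textbf{1 implies 2:} Use the given chain as $\Ccal$ in the proof of Theorem \ref{thm:erm}.

\medskip\noindent\textbf{2 implies 1:}
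Order $[0,1]$ by Theorem \ref{thm:structure} with $f=t$. Let $S_x$ be the sample consisting of the single example $(x,t(x))$, and put $D_x=\Acal(S_x)\triangle t$. Then $D_x\in H_t$ is an initial segment, and $x\notin D_x$ because $\Acal$ is an ERM rule. By assumption, $Z=\{x:U(D_x)=1\}$ has measure 1.

Fix $z\in Z$. The set $W=Z\cap D_z$ is a $\preceq$-chain of measure 1. For $x\in W$, the set $\{y\in W:x\preceq y\}$ is disjoint from $D_x$, and hence null. These sets are nested and cover $W$. Adding the null set $[0,1]\setminus W$ to each of them gives the required chain.
\end{proof}

Condition 1 is a known set-theoretic statement, studied in \cite{GHV}, and we recall why it can fail. In the random real model there is a non-null set $B\subseteq[0,1]$ of size $\aleph_1$, while $\aleph_1$ null sets never cover $[0,1]$ \cite{BJ}. Suppose that a chain of null sets covered $[0,1]$ there. For each $b\in B$ pick a member $N_b$ containing $b$, and then pick a member $N$ containing a point outside $\bigcup_{b\in B}N_b$. Since $N$ is contained in no $N_b$, it contains all of them. So $B\subseteq N$, a contradiction. Thus ZFC, if consistent, does not prove the conclusion of Theorem \ref{thm:erm}.

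\end{document}
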